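\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{parskip}

\newcommand{\LD}{\mathrm{LD}}
\newcommand{\LDn}{\widehat{\mathrm{LD}}_n}
\newcommand{\I}{\mathbf{1}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Consistency of the lens depth and its level sets in abstract spaces: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lens depth of a point $x$ in a metric space is the probability that two independent observations are at least as far from each other as either is from $x$.
Cholaquidis, Fraiman and Moreno base the estimation of its level sets on the following theorem: if spheres have probability zero, the empirical lens depth is strongly consistent, uniformly on compact sets.
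We give a short proof whose only probabilistic limit theorem is the strong law for relative frequencies.
Compactness plays no role in it, so the convergence is uniform over the whole of any separable metric space.
We then deduce the consistency of the level sets and of their boundaries. Two examples show where the original statements have to be made precise or corrected.
\end{abstract}

\section{Introduction}

A depth function orders the points of a space from the centre of a distribution outwards, and its level sets take the place of quantiles.
The halfspace depth \cite{tukey} and the simplicial depth \cite{liu} are defined through the linear structure of $\mathbb{R}^d$.
The lens depth of Liu and Modarres \cite{lm} only compares distances, and it was carried over to metric spaces in \cite{cfgm} and, independently, in \cite{gnf}.

To fix ideas, let $X,X_1,X_2,\dots$ be iid random elements of a separable metric space $(M,d)$, with Borel law $P_X$.
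The lens spanned by $a,b\in M$ is
$$A(a,b)=\big\{x\in M:\ \max\{d(x,a),d(x,b)\}\leq d(a,b)\big\},$$
and the population and empirical lens depths are
$$\LD(x)=\mathbb{P}\big(x\in A(X_1,X_2)\big),\qquad
\LDn(x)=\binom{n}{2}^{-1}\sum_{1\leq i<j\leq n}\I_{A(X_i,X_j)}(x).$$

Pointwise consistency of $\LDn$ can be found in \cite{cfgm,gnf}, but level set estimation calls for uniform consistency.
This is the main theorem of Cholaquidis, Fraiman and Moreno \cite[Theorem 4]{cfm}, on which all their level set results rest: if $M$ is complete and separable and spheres are $P_X$-null, then $\LDn\to\LD$ almost surely (a.s.), uniformly on each compact set.
Their proof applies the theorem of Billingsley and Tops{\o}e on uniformity classes \cite{bt}, which had been used for the spherical depth in Hilbert spaces in \cite{fgm}.
It also relies on the a.s.\ weak convergence of the empirical law of pairs, on a geometric lemma about perturbed lenses, and on a continuity and compactness argument in $x$.
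A further truncation argument is given to obtain uniformity over $\mathbb{R}^d$ \cite[Theorem 5]{cfm}.

Our proof starts from one observation.
\emph{Once $X_1$ is fixed, the point $x$ enters the comparison of $d(x,X_1)$ with $d(X_1,X_2)$ only through a real number.}
A continuous distribution function on the line is uniformly continuous, so near ties are unlikely uniformly in $x\in M$.
It is then enough to count the observations in the cells of a fixed fine partition.
The argument takes about a page. It uses no theory of weak convergence, $U$-statistics or empirical processes, and no covering of the set of points $x$.
It proves both theorems of \cite{cfm} at once and removes the restriction to compact sets, an extension that we have not seen elsewhere.

The other ingredients are known.
Approximating a set from inside and outside by unions of small cells is the classical device behind uniformity theorems such as those of \cite{rao,bt}.
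The function $g_x$ below is used in \cite[Section 3.3]{gnf} to prove that the depth is continuous.
Exact ties at a fixed $x$ are ruled out by conditioning, under a different hypothesis, in \cite[Section 3.1]{cfgm}.
Our passage from functions to level sets follows the ideas of \cite{molchanov,cgr}; see \cite{zs,dyckerhoff} for depths on $\mathbb{R}^d$.

Section \ref{prelim} fixes the notation and the hypothesis on spheres.
Section \ref{cons} contains the main theorem, and Section \ref{levsec} its consequences for level sets.
These include a corrected form of the boundary theorem \cite[Theorem 7]{cfm}, which is false as stated there.
The examples are in Section \ref{examples}, and the proofs are collected in the Appendix.
The limit law \cite[Theorem 6]{cfm} is a separate matter and is not discussed.

\section{Preliminaries}\label{prelim}

The space $M$ is only assumed to be separable.
We write $B(a,r)$ for a closed ball, and $\partial C$, $\overline{C}$ and $\operatorname{int}C$ for the boundary, closure and interior of a set $C$ in $M$.
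The Hausdorff distance and the distance in a Borel measure $\nu$ are
$$d_H(C,D)=\max\Big\{\sup_{x\in C}d(x,D),\ \sup_{x\in D}d(x,C)\Big\},\qquad d_\nu(C,D)=\nu(C\triangle D),$$
with the conventions $d(x,\emptyset)=\infty$ and $\sup\emptyset=0$.

For $a\in M$ and $r\in\mathbb{R}$, let $F_a(r)=\mathbb{P}(d(a,X)\leq r)$. Our hypothesis is the following.

\begin{itemize}
\item[(S)] For $P_X$-almost every $a$, the distribution function $F_a$ is continuous.
\end{itemize}

The hypothesis in \cite{cfm} is written as $P_X(\partial B(a,r))=0$ for all $a\in M$ and $r>0$.
Here $\partial B(a,r)$ has to be understood as the sphere $\{b:d(a,b)=r\}$, in line with the way boundaries are handled in the proof of \cite[Lemma 1]{cfm}.
In a normed space the sphere is the topological boundary of the ball.
In general it may be larger, and under the topological reading the theorem is false, as Subsection \ref{ex1} shows.

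If all spheres of positive radius are null, then (S) holds.
Indeed, every point lies on such a sphere, so $P_X$ has no atoms and no $F_a$ has a jump.
(We disregard the one-point space, where $\LDn=\LD=1$.)

Finally, put $\mu=P_X\times P_X$ and
$$g_x(a,b)=d(a,b)-\max\{d(x,a),d(x,b)\},$$
so that $\LD(x)=\mu(g_x\geq0)$.

\section{Uniform consistency of $\LDn$}\label{cons}

We measure how much mass a thin spherical shell can carry by
$$w(t)=2\int_M\ \sup_{r\in\mathbb{Q}}\big[F_a(r+t)-F_a(r-t)\big]\,dP_X(a),\qquad t\geq 0.$$
The integrand is measurable, being a countable supremum of measurable functions of $a$.
Note that $w$ does not involve $x$.

\begin{lemma}\label{ties}
Under {\rm (S)}, $w(t)\to0$ as $t\downarrow0$, and $\mu(|g_x|\leq t)\leq w(t)$ for all $x\in M$ and $t\geq0$.
\end{lemma}

\begin{theorem}\label{main}
Let $(M,d)$ be a separable metric space and let $P_X$ satisfy {\rm (S)}. Then
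$$\varepsilon_n:=\sup_{x\in M}\big|\LDn(x)-\LD(x)\big|\to0\quad\text{a.s., as } n\to\infty.$$
\end{theorem}

Restricting the supremum to a compact set gives \cite[Theorem 4]{cfm}, and taking $M=\mathbb{R}^d$ gives \cite[Theorem 5]{cfm}.
The proof uses the independence of the sample only to make relative frequencies converge.
It therefore applies unchanged to a stationary ergodic sample with marginal $P_X$, the limit still being $\mu(g_x\geq0)$.

\section{Level set estimation}\label{levsec}

Assume (S), and write $L(\lambda)=\{\LD\geq\lambda\}$ and $L_n(\lambda)=\{\LDn\geq\lambda\}$, or just $L$ and $L_n$ when $\lambda$ is fixed.
Since $|g_x-g_y|\leq d(x,y)$, Lemma \ref{ties} gives
$$|\LD(x)-\LD(y)|\leq\mu\big(|g_x|\leq d(x,y)\big)\leq w(d(x,y)),$$
so $\LD$ is uniformly continuous.
Thus $\{\LD>\lambda+\varepsilon_n\}$ is an open subset of both $L$ and $L_n$, and $\{\LD<\lambda-\varepsilon_n\}$ is an open set that misses both. Consequently
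\begin{equation}\label{band}
(L_n\triangle L)\cup\partial L_n\subset\{|\LD-\lambda|\leq\varepsilon_n\}.
\end{equation}
This inclusion needs no regularity of $\LDn$. It replaces the study of the jumps of $\LDn$ in the proof of \cite[Theorem 7]{cfm}.

\begin{theorem}\label{sets}
Assume {\rm (S)}.
\begin{itemize}
\item[(a)] If $K$ is a Borel set, $\nu(K)<\infty$ and $\nu(\LD=\lambda)=0$, then
$$d_\nu(L_n\cap K,L\cap K)\to0\quad\text{a.s.}$$
\item[(b)] If $K$ is compact and $L(\lambda)\cap K\subset\overline{\{\LD>\lambda\}\cap K}$ for all $\lambda\in[c_1,c_2]$, then
$$\sup_{c_1\leq\lambda\leq c_2}d_H\big(L_n(\lambda)\cap K,\,L(\lambda)\cap K\big)\to0\quad\text{a.s.}$$
\end{itemize}
\end{theorem}

For the boundaries we use the same two hypotheses as \cite{cfm}, where they are adapted from \cite{cgr}.

\begin{itemize}
\item[(h1)] $M$ is locally connected.
\item[(h2)] Every neighbourhood of a point of $\partial L$ meets both $\{\LD>\lambda\}$ and $\{\LD<\lambda\}$.
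\end{itemize}

\begin{theorem}\label{bdry}
Assume {\rm (S)}, {\rm (h1)} and {\rm (h2)}. With probability one, for every compact set $K$,
\begin{equation}\label{twosided}
\sup_{x\in\partial L\cap K}d(x,\partial L_n)\to0,\qquad
\sup_{x\in\partial L_n\cap K}d\big(x,\{\LD=\lambda\}\cap K\big)\to0.
\end{equation}
Moreover, $d_H(\partial L_n\cap K,\partial L\cap K)\to0$ for every compact set $K$ such that
\begin{itemize}
\item[\rm (k1)] $\{\LD=\lambda\}\cap K\subset\partial L$, and
\item[\rm (k2)] $\partial L\cap K\subset\overline{\partial L\cap\operatorname{int}K}$.
\end{itemize}
\end{theorem}

Condition (k1) excludes local minima at level $\lambda$, and (k2) excludes sets $K$ that merely touch $\partial L$.
In \cite{cfm} the Hausdorff convergence is asserted without them, and the condition in Theorem \ref{sets}(b) is imposed on $M$ rather than relative to $K$.
Subsection \ref{ex2} shows that none of these three changes can be omitted.
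When a lower level set is compact, $K$ disappears from the statement.

\begin{corollary}\label{cor}
Assume {\rm (S)}, {\rm (h1)} and {\rm (h2)}. If $\{\LD=\lambda\}\subset\partial L$ and $L(\lambda^-)$ is compact for some $\lambda^-<\lambda$, then $d_H(\partial L_n,\partial L)\to0$ a.s.
\end{corollary}

For $M=\mathbb{R}^d$ this is \cite[Corollary 1]{cfm} with the added hypothesis $\{\LD=\lambda\}\subset\partial L$.
That hypothesis cannot be dropped for general $M$. We do not settle whether it can be dropped when $M=\mathbb{R}^d$.

\section{Two examples}\label{examples}

The examples explain the form of our statements. They are not used in any proof.

\subsection{Spheres and topological boundaries}\label{ex1}

We construct a compact, locally connected space in which every closed ball has a null topological boundary, and yet uniform consistency fails.

Enumerate as $U_1,U_2,\dots$ the nonempty finite unions of closed subintervals of $[0,1]$ with rational endpoints and total length at most $1/2$.
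Let $T=\{0,1,\frac12,\frac13,\dots\}$. For $s\in[0,1]$ put $h(0,s)=0$ and
$$h(t,s)=\min\{\operatorname{dist}(t,T),\operatorname{dist}(s,U_k)\}\quad\text{if }\ \tfrac1{k+1}<t\leq\tfrac1k.$$
The function $h$ takes values in $[0,1]$ and is $1$-Lipschitz in each variable.
Let $M=[0,1]\times\{0,1,2\}$, with the usual distance within each of the three copies of $[0,1]$, and
$$d\big((s,1),(s',2)\big)=1,\qquad d\big((t,0),(s,i)\big)=1+h(t,s)\quad(i=1,2).$$
The triangle inequality holds because distances between different copies lie in $[1,2]$ and are $1$-Lipschitz in each endpoint.
Let $P_X$ be uniform on the union of copies $1$ and $2$.
A closed ball meets these two copies in finitely many intervals, so its topological boundary is null.

Take $x=(t,0)$ with $\frac1{k+1}<t<\frac1k$.
Almost surely, $x\in A(X_1,X_2)$ exactly when $X_1$ and $X_2$ lie in different copies and both have their first coordinate in $U_k$.
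Hence $\LD(x)\leq1/8$.
Given the sample, however, we may choose $k$ so that $U_k$ contains all $n$ first coordinates.
Then $\LDn(x)\geq N(n-N)/\binom n2$, where $N$ is the number of observations in copy $1$.
This ratio tends to $1/2$, so $\liminf_n\varepsilon_n\geq3/8$ a.s.

\subsection{The conditions on the compact set}\label{ex2}

In the Euclidean plane, let $M$ be the union of the segments $V=\{0\}\times[-\frac12,\frac12]$ and $H=[2,5]\times\{0\}$, and let $P_X$ be length divided by $4$.
This space is compact and locally connected, and all spheres are null.

A point $(u,0)\in H$ lies in $A(a,b)$ exactly when $u$ is between the first coordinates of $a$ and $b$.
A point $(0,v)\in V$ lies in $A(a,b)$ in exactly two cases: $a,b\in V$ and it is between them; or one of $a,b$ is in $H$ and the other is $(0,v')$ with $|v'|\geq|v|$. Therefore
$$\LD(u,0)=\frac{(u-1)(5-u)}8,\qquad \LD(0,v)=\frac{1-4v^2}{32}+\frac{3(1-2|v|)}8.$$
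Take $\lambda=3/8$. Then $\partial L$ consists of $(4,0)$ and two points $(0,\pm v_0)$ with $0<v_0<1/2$.
Both (h2) and $L\subset\overline{\{\LD>\lambda\}}$ hold.
The only other point of depth $\lambda$ is $(2,0)$, which is interior to $L$.

\emph{Without} (k1). Let $K=M$, so that (k2) holds.
If $N$ is the number of observations in $V$, then a.s.\ $\LDn(2,0)=N(n-N)/\binom n2$, which is less than $3/8$ whenever $N\leq n/4-1$.
This happens infinitely often a.s., because $N-n/4$ is a nondegenerate centred random walk.
On the other hand $\LDn(3,0)\to1/2$.
So, infinitely often, $\partial L_n$ meets $[2,3]\times\{0\}$ and $d_H(\partial L_n,\partial L)\geq1$.

\emph{Without} (k2). Let $K=V\cup\{(4,0)\}$, so that (k1) holds.
The points of $\partial L_n\cap H$ are sample points, so a.s.\ $\partial L_n\cap K\subset V$.
Hence $d_H(\partial L_n\cap K,\partial L\cap K)\geq4$ for all $n$.

\emph{Without the relative condition in Theorem} \ref{sets}(b). Let $K=V\cup\{(2,0)\}$.
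We have seen that a.s.\ $(2,0)\notin L_n$ infinitely often, and for those $n$ we have $d_H(L_n\cap K,L\cap K)\geq2$.

\section*{Appendix}

\textit{Proof of Lemma \ref{ties}}

For almost every $a$, the function $F_a$ is continuous and has finite limits at $\pm\infty$, so it is uniformly continuous.
The integrand in $w(t)$ therefore tends to $0$, and $w(t)\to0$ by dominated convergence.

If $|g_x(a,b)|\leq t$, then $d(a,b)$ is within $t$ of $d(x,a)$ or of $d(x,b)$.
By symmetry, these two events have the same measure. Integrating first in $b$,
$$\mu(|g_x|\leq t)\leq2\int_M\big[F_a(d(x,a)+t)-F_a(d(x,a)-t)\big]\,dP_X(a)\leq w(t),$$
since for continuous $F_a$ the supremum over $r\in\mathbb{Q}$ equals that over $r\in\mathbb{R}$.
\QEDB

\bigskip

\textit{Proof of Theorem \ref{main}}

Let $P_n$ be the empirical measure of $X_1,\dots,X_n$ and let $\mu_n=P_n\times P_n$.
The pairs $(X_i,X_j)$ with $i=j$ have total weight $1/n$, so $\mu_n(g_x\geq0)$ differs from $\LDn(x)$ by at most $1/n$.

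Fix $\delta>0$. By separability, $M$ has a countable Borel partition $(C_j)$ into cells of diameter at most $\delta$.
By the strong law for each cell and dominated convergence for series (Scheff\'e's argument),
$$\Delta_n:=\sum_j|P_n(C_j)-P_X(C_j)|=2\sum_j\big(P_X(C_j)-P_n(C_j)\big)^+\to0\quad\text{a.s.}$$
Call the products $C_j\times C_k$ \emph{tiles}. Every union $U$ of tiles satisfies
\begin{equation}\label{tiles}
|\mu_n(U)-\mu(U)|\leq\sum_{j,k}\big|P_n(C_j)P_n(C_k)-P_X(C_j)P_X(C_k)\big|\leq2\Delta_n.
\end{equation}

Given $x\in M$, let $I$ be the union of the tiles contained in $\{g_x\geq0\}$, and $O$ the union of those that meet it.
By the triangle inequality, $g_x$ varies by at most $3\delta$ on a tile.
On a tile of $O\setminus I$ it takes both a negative and a nonnegative value, so $|g_x|\leq3\delta$ there.
Lemma \ref{ties} gives $\mu(O)-\mu(I)\leq w(3\delta)$.
Since $I\subset\{g_x\geq0\}\subset O$, it follows from \eqref{tiles} that
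\begin{align*}
|\mu_n(g_x\geq0)-\LD(x)|&\leq\max\{\mu_n(O)-\mu(I),\ \mu(O)-\mu_n(I)\}\\
&\leq2\Delta_n+w(3\delta).
\end{align*}
This bound does not depend on $x$. Hence
$$\varepsilon_n\leq\frac1n+2\Delta_n+w(3\delta),$$
and $\limsup_n\varepsilon_n\leq w(3\delta)$ a.s.
Letting $\delta\to0$ along a sequence and using Lemma \ref{ties} finishes the proof.
\QEDB

\bigskip

In the remaining proofs we fix an outcome for which $\varepsilon_n\to0$.

\textit{Proof of Theorem \ref{sets}}

(a) By \eqref{band}, the distance is at most $\nu(\{|\LD-\lambda|\leq\varepsilon_n\}\cap K)$, which tends to $\nu(\{\LD=\lambda\}\cap K)=0$.

(b) Suppose the claim fails.
Then there are $\eta>0$ and, along a subsequence, $\lambda_n\to\lambda\in[c_1,c_2]$ and $x_n\to x\in K$, such that $x_n$ lies in one of the sets $L_n(\lambda_n)\cap K$ and $L(\lambda_n)\cap K$ and at distance greater than $\eta$ from the other.
In either case $\LD(x_n)\geq\lambda_n-\varepsilon_n$, so $\LD(x)\geq\lambda$.
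By hypothesis there is $u\in K$ with $d(u,x)<\eta$ and $\LD(u)>\lambda$.
For large $n$, the point $u$ belongs to both sets and $d(u,x_n)<\eta$, a contradiction.
\QEDB

\bigskip

\textit{Proof of Theorem \ref{bdry}}

As $t\downarrow0$, the compact sets $\{|\LD-\lambda|\leq t\}\cap K$ decrease to $\{\LD=\lambda\}\cap K$, so they eventually lie in any open set containing it.
Together with \eqref{band}, this proves the second limit in \eqref{twosided}.

Let $x\in\partial L$ and $\eta>0$. By (h1), $x$ has a connected neighbourhood $W\subset B(x,\eta)$.
By (h2), there are $u,l\in W$ with $\LD(l)<\lambda<\LD(u)$.
For large $n$ we have $u\in L_n$ and $l\notin L_n$, so the connected set $W$ meets $\partial L_n$.
Thus $d(x,\partial L_n)\to0$. If $x\in\operatorname{int}K$, this also gives $d(x,\partial L_n\cap K)\to0$.

Now, if sets $D_n$ satisfy $d(x,D_n)\to0$ for every $x$ in a set $G$, then $d(\cdot,D_n)\to0$ uniformly on any compact subset of $\overline G$: cover that subset by finitely many balls of radius $\eta$ centred in $G$.
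With $G=\partial L$ and $D_n=\partial L_n$, this is the first limit in \eqref{twosided}.
With $G=\partial L\cap\operatorname{int}K$ and $D_n=\partial L_n\cap K$, it shows under (k2) that
$$\sup_{x\in\partial L\cap K}d(x,\partial L_n\cap K)\to0.$$
Finally, (k1) and the continuity of $\LD$ give $\{\LD=\lambda\}\cap K=\partial L\cap K$.
The second limit in \eqref{twosided} then controls the other half of the Hausdorff distance.
\QEDB

\bigskip

\textit{Proof of Corollary \ref{cor}}

Take $K=L(\lambda^-)$. Condition (k1) holds by assumption, and (k2) holds because $\partial L\subset\{\LD>\lambda^-\}\subset\operatorname{int}K$.
By \eqref{band}, $\partial L_n\subset K$ as soon as $\varepsilon_n\leq\lambda-\lambda^-$. Theorem \ref{bdry} gives the result.
\QEDB

\end{document}
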